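\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tV}{\widetilde V}
\newcommand{\hW}{\widehat W}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\jac}{jac}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\Span}{Span}

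\begin{document}

\title{Critical Loci of Arbitrary Polynomial Maps on Affine Varieties:\\
Degree and Polar Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V\subset\C^n$ be an equidimensional algebraic set, and consider the
map given by a polynomial of degree at most $D$ and $i\le\dim V$ linear
forms. Safey El Din and Spaenlehauer bounded the degree of its critical
locus on $V$ in terms of $D$ and the polar degrees of $V$, when the map
is generic and the projective closure of $V$ is smooth. We show that for
$D\ge2$ their bound holds for every $V$, every polynomial and all linear
forms. Here the critical locus is the closure of the set of critical
points in the regular part of $V$. The bound still holds when each
irreducible component $Z$ is counted with its multiplicity and with the
weight $(D-1)^{\dim Z-i}$, which is optimal, and it extends to polynomial
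maps of arbitrary degrees. For an arbitrary polynomial and generic linear
forms we prove more: the bounds attached to the components of the
critical locus, formed with their own polar degrees, add up to at most
the bound attached to $V$. Finally, for $D\ge2$ we characterize the maps
whose $i$-dimensional critical components reach the bound.
\end{abstract}

\section{Introduction}

\textbf{Problem statement.}
Let $V\subset\C^n$ be a $d$-equidimensional algebraic set, let
$0\le i\le d$, and let $\g=(g_0,\ldots,g_i)$ be polynomials in
$\C[X_1,\ldots,X_n]$. The \emph{critical locus} $W(\g,V)$ is the Zariski
closure of the set of regular points $x$ of $V$ at which
$dg_0,\ldots,dg_i$ are linearly dependent on $T_xV$. Its irreducible
components have dimension at least $i$, and its degree is the sum of the
degrees of all of them. For $0\le j\le d$, the \emph{polar degree}
$\delta_{j+1}(V)$ is the degree of the critical locus of $j+1$ generic
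linear forms. Thus $\delta_{d+1}(V)=\deg V$.

When $\g=(g,a)$ consists of a polynomial $g$ of degree at most $D$ and of
$i$ linear forms $a$, the critical locus is called a modified polar
variety. The main theorem of Safey El Din and Spaenlehauer
\cite[Thm.~1]{SS} is the inequality
\begin{equation}\label{eq:SS}
\deg W((g,a),V)\ \le\ \Delta_i(V,D):=\sum_{j=i}^d\delta_{j+1}(V)\,(D-1)^{j-i},
\end{equation}
with $0^0=1$. It requires that $(g,a)$ be generic and that the projective
closure of $V$ be smooth. In \cite[Sec.~5]{SS}, the genericity of $g$ is
replaced by the assumption that the critical ideal is radical and has
the expected dimension. We study three questions left by these results.
\begin{itemize}
\item Does \eqref{eq:SS} hold with no assumption on $V$, $g$ and $a$,
  when the critical locus may be non-reduced and have components of many
  dimensions?
\item Are the polar degrees of these components also controlled, so that
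  the bound can be applied to them in turn?
\item Which maps reach the bound?
\end{itemize}

\textbf{Motivations and prior works.}
In an optimization problem the objective is given, and it is often far
from generic. Continuous symmetries, redundant parameters and sums of
squares all produce critical loci of positive dimension. Counting
isolated solutions by deformation says nothing about such components.

Most known bounds concern finite sets. Nie and Ranestad \cite{NR} count
critical points in terms of the degrees of the equations of $V$.
Hauenstein, Safey El Din, Schost and Vu \cite{HSSV} bound the isolated
solutions of an arbitrary determinantal system, with multiplicities.
Formulas in terms of polar degrees are known for distance functions
\cite{DHOST,KKS}. Maxim, Rodriguez, Wang and Wu \cite{MRWW} relate the
polar degrees of any affine variety to its Chern--Mather class. The
number of critical points of one generic polynomial on a singular $V$ can
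be extracted from their work and \cite{STV}, and we claim no novelty for
that count. Components of all dimensions are bounded by Safey El Din and
Tr\'ebuchet \cite{ST}, for one linear form on a smooth variety and in
terms of the degrees of its equations.

Weights for components of excess dimension come from the refined B\'ezout
theorem and the positivity results of Fulton and Lazarsfeld
\cite[Chap.~12]{Fulton}; see also \cite{Vogel}. Their method gives the
case $i=0$ of Theorem~\ref{thm:main} below. Applied to a map, it draws on
the least positive row of the Jacobian matrix. For a modified polar
variety with $i\ge1$ this row is constant, and the resulting weight is
zero.

Polar varieties of critical components appear in singularity theory.
Massey relates his L\^e cycles to the characteristic cycle of the
vanishing cycles, and proves a Pl\"ucker formula for the L\^e numbers of
a homogeneous polynomial \cite{Massey95,Massey04}. These results
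essentially contain Theorem~\ref{thm:polar} when $V=\C^n$ and $g$ is
homogeneous, and they are the model for its proof. Maxim, Rodriguez and
Wang \cite{MRW} determine the limits of the critical points of $g-t\ell$
as $t\to0$, for a generic linear form $\ell$. Their formula accounts for
the terms $\delta_1(Z)$ in Theorem~\ref{thm:polar}.

\textbf{Main results.}
Fix positive integers $\bD=(D_0,\ldots,D_i)$ with $\deg g_r\le D_r$, and
put $D=\max_rD_r$. Let $h_k$ be the complete homogeneous symmetric
polynomial of degree $k$, and set
\[
\Delta_s(V,\bD)=\sum_{j=s}^d\delta_{j+1}(V)\,h_{j-s}(D_0-1,\ldots,D_i-1).
\]
For $\bD=(D,1,\ldots,1)$ this is the number $\Delta_s(V,D)$ of
\eqref{eq:SS}. Each irreducible component $Z$ of $W(\g,V)$ has a
multiplicity $m_Z\ge1$ (Definition~\ref{def:mult}). When $\dim Z=i$, it
is the multiplicity of $Z$ in the scheme defined by the Jacobian minors.

\begin{theorem}\label{thm:main}
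Let $V\subset\C^n$ be any $d$-equidimensional algebraic set and let
$g_0,\ldots,g_i$ be any polynomials with $\deg g_r\le D_r$. For
$i\le s\le d$,
\[
\sum_{\dim Z\ge s}m_Z\,(D-1)^{\dim Z-s}\deg Z\ \le\ \Delta_s(V,\bD),
\]
where $Z$ runs over the irreducible components of $W(\g,V)$. In
particular, if $D\ge2$ then $\deg W(\g,V)\le\Delta_i(V,\bD)$, and
\eqref{eq:SS} holds for all $V$, $g$ and $a$.
\end{theorem}

The weight involves the \emph{largest} degree. For $D\ge2$, no larger
weight depending only on $\bD$ and $\dim Z-i$ is possible at $s=i$
(Proposition~\ref{prop:weight}). The last assertion needs $D\ge2$, as a
linear form vanishing on a line $V$ shows.

When the linear forms are generic, each component can be charged for all
its polar degrees.

\begin{theorem}\label{thm:polar}
Let $V\subset\C^n$ be any $d$-equidimensional algebraic set, let $D\ge1$,
let $g$ be any polynomial of degree at most $D$, and let $0\le i\le d$.
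For generic $a\in\C^{i\times n}$,
\[
\sum_Z m_Z\sum_{j=i}^{\dim Z}\delta_{j+1}(Z)\,(D-1)^{j-i}
\ \le\ \sum_{j=i}^{d}\delta_{j+1}(V)\,(D-1)^{j-i},
\]
where $Z$ runs over the irreducible components of $W((g,a),V)$. For $i=0$
no genericity is involved, and the inequality reads
$\sum_Zm_Z\Delta_0(Z,D)\le\Delta_0(V,D)$.
\end{theorem}

Theorem~\ref{thm:main} retains only the term $j=\dim Z$ of each inner
sum. Theorem~\ref{thm:polar} can fail for special $a$
(Example~\ref{ex:special}). Its two sides have the same form, so it can
be iterated: taking critical loci of critical loci any number of times
never increases the bound (Corollary~\ref{cor:iterate}). For $i=0$, every
$V$ of positive dimension gives a case of equality with a critical
hypersurface.

\begin{example}
Let $d\ge1$, $D\ge2$ and $g=\ell^D$, where $\ell$ is a generic polynomial
of degree one. Then $W(g,V)$ consists of $\delta_1(V)$ simple points and
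of the section $V'=V\cap\{\ell=0\}$ with multiplicity $D-1$. By
\cite[Thm.~1.4]{MRWW}, $\delta_{j+1}(V')=\delta_{j+2}(V)$. Hence
$\delta_1(V)+(D-1)\Delta_0(V',D)=\Delta_0(V,D)$.

For the variety of rank one matrices considered in \cite{SS}, the polar
degrees are $(1,4,10,12,6)$ and $\Delta_0(V,3)=241$. The critical locus
of $\ell^3$ has degree only $7$, and it uses the whole bound:
\[
1+2\,(4+2\cdot10+4\cdot12+8\cdot6)=241.
\]
\end{example}

The third result replaces genericity by an explicit condition. Let
$B(\g,V)$ be the set of points of the projective closure of $V$, singular
or at infinity, at which the homogenized gradients of the $g_r$ are
dependent on some limit of tangent spaces (Section~\ref{ssec:crit}). The
empty set has dimension $-1$.

\begin{theorem}\label{thm:extremal}
In the setting of Theorem~\ref{thm:main}, suppose that $D\ge2$. Then
\[
\sum_{\dim Z=i}m_Z\deg Z=\Delta_i(V,\bD)
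\qquad\text{if and only if}\qquad \dim B(\g,V)<i .
\]
For every $V$, a generic $\g$ satisfies these conditions and has
$\deg W(\g,V)=\Delta_i(V,\bD)$.
\end{theorem}

All three theorems come from one identity,
Proposition~\ref{prop:identity}. We add the gradients of $g_0,\ldots,g_i$
to the conormal bundle one at a time, and each step produces an effective
divisor on a modification of $V$. The identity writes $\Delta_s(V,\bD)$
as a sum of non-negative terms attached to these divisors, plus a
non-negative remainder. If a polynomial of largest degree is added last,
its degree enters the weights of all the divisors. Our results concern
degrees only; we do not revisit the algorithm of \cite{SS}.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} collects definitions and classical facts.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, using a
formula for multiplicities established in Section~\ref{sec:mult}.
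Theorems~\ref{thm:polar} and~\ref{thm:extremal} are proved in
Sections~\ref{sec:polar} and~\ref{sec:extremal}.
Section~\ref{sec:appl} gives three consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

A property holds for \emph{generic} parameters if it holds on a dense
Zariski open set, which may depend on all data fixed beforehand. We write
$\reg(V)$ for the regular locus of $V$ and $\overline V\subset\P^n$ for
its projective closure. A linear form is identified with its vector of
coefficients and with its differential. We put $\delta_{j+1}(V)=0$ for
$j>\dim V$, so that $\Delta_s(V,D)=0$ for $s>\dim V$.

\textbf{Tangent and conormal spaces.}
For $x\in\reg(V)$, let $N_xV\subset\C^n$ be the space of linear forms
vanishing on $T_xV$. Let $\cG_V$ be the closure of
$\{(x,T_xV)\mid x\in\reg(V)\}$ in $\P^n\times\mathrm{Gr}(d,\C^n)$. If
$d<n$, let $\cN_V\subset\P^n\times\P^{n-1}$ be the closure of
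\[
\{(x,[y])\mid x\in\reg(V),\ y\in N_xV\setminus\{0\}\}.
\]
It has dimension $n-1$, and it is irreducible when $V$ is. The hyperplane
classes of $\P^n$ and $\P^{n-1}$, and their pullbacks, are denoted by $H$
and $\xi$.

\subsection{Degeneracy loci and Chern classes}

The \emph{degeneracy locus} of $k$ sections of a vector bundle is the
zero scheme of their wedge product. It is empty when $k=0$. We use three
classical facts.

\begin{itemize}
\item[${\sf F}_1$] \cite{EN} Let $A$ be a regular local ring and let
  $I\ne A$ be the ideal of maximal minors of a $k\times\rho$ matrix over
  $A$, with $k\le\rho$. Every minimal prime of $I$ has height at most
  $\rho-k+1$. If $I$ has this height, then $A/I$ is Cohen--Macaulay.
\item[${\sf F}_2$] \cite[Lemma~5.2, Thm.~5.3]{EH} Let $Q$ be a rank
  $\rho$ quotient bundle of $\cO^n$ on a smooth irreducible projective
  variety, and let $1\le k\le\rho+1$. The degeneracy locus in $Q$ of $k$
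  generic vectors of $\C^n$ is empty or reduced of pure codimension
  $\rho-k+1$, and its class is $c_{\rho-k+1}(Q)$. Its intersection with
  any irreducible subvariety fixed in advance is empty or has the same
  codimension in that subvariety. (Reducedness follows from generic
  reducedness and ${\sf F}_1$. For $k=\rho+1$ the locus is the whole
  variety.)
\item[${\sf F}_3$] \cite[Sec.~3.1, 3.2]{Fulton} Let $F$ be an irreducible
  projective variety with a morphism to $\P^n$, and let
  $0\to S\to\cO^n\to Q\to0$ be an exact sequence of bundles on $F$ with
  $S\neq0$. Let $\P(S)$ be the bundle of lines in $S$, let $\nu$ be its
  dimension, and let $\psi:\P(S)\to\P^n\times\P^{n-1}$ be the natural
  map. The total Segre class of $S$ is $c(Q)$, so for $0\le j\le\dim F$,
  \[
  \int_Fc_{\dim F-j}(Q)\,H^j=\int\psi_*[\P(S)]\cdot H^j\,\xi^{\nu-j}\ \ge\ 0 .
  \]
\end{itemize}

The next lemma is the affine form of a standard description of polar
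classes \cite{Piene}.

\begin{lemma}\label{lem:chern}
Let $V$ be irreducible of dimension $d$. Let $\pi:\tV\to\overline V$ be a
birational morphism from a smooth projective variety on which the spaces
$N_xV$ extend to a subbundle $S\subset\cO^n$, and put $Q=\cO^n/S$. Then
$\delta_{j+1}(V)=\int_{\tV}c_{d-j}(Q)H^j$ for $0\le j\le d$. If $d<n$,
then $\delta_{j+1}(V)=\int_{\cN_V}H^j\xi^{n-1-j}$ for $0\le j\le n-1$.
\end{lemma}

\begin{proof}
Let $a$ consist of $j+1$ generic linear forms. Over $\reg(V)$, their
degeneracy locus in $Q$ is the preimage of $W(a,V)$. By ${\sf F}_2$ it is
reduced of class $c_{d-j}(Q)$, and each of its components meets any dense
open set fixed in advance. Hence $\pi$ maps it birationally onto
$\overline{W(a,V)}$, which gives the first formula. The second follows
from ${\sf F}_3$, since $\psi$ maps $\P(S)$ birationally onto $\cN_V$.
For $j>d$ both of its sides vanish.
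\end{proof}

Such a $\tV$ is obtained by resolving the singularities of $\cG_V$. The
proof shows that a generic polar variety has no component inside a
prescribed proper closed subset of $V$. Therefore polar degrees are
additive over the components of an equidimensional set.

\subsection{Critical loci and multiplicities}\label{ssec:crit}

Let $Z$ be an irreducible component of $W(\g,V)$, of dimension $j$. We
have $j\ge i$: this follows from ${\sf F}_1$ if $i<d$, and $W(\g,V)=V$ if
$i=d$. The local ring $A$ of $V$ along $Z$ is regular of dimension $d-j$.
The corresponding stalk $\Omega$ of the cotangent sheaf of $V$ is free of
rank $d$. For $w\in\bigwedge^k\Omega$, let $I(w)\subset A$ be the ideal
generated by the coordinates of $w$.

\begin{definition}\label{def:mult}
The multiplicity of $Z$ is
\[
m_Z=\len A/I(dg_0\wedge\cdots\wedge dg_i\wedge a_{i+1}\wedge\cdots\wedge a_j),
\]
where $a_{i+1},\ldots,a_j$ are generic linear forms.
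\end{definition}

If $j=d$, then $A$ is a field and $m_Z=1$. If $j<d$,
Proposition~\ref{prop:mult} shows that the length is finite and
independent of the generic forms. It is positive because
$dg_0\wedge\cdots\wedge dg_i$ vanishes on $Z$. For an isolated critical
point of one function, $m_Z$ is the Milnor number. In general it is the
Buchsbaum--Rim multiplicity \cite{KT} of the Jacobian module, a fact we
do not use.

\textbf{Limits of critical conditions.}
Put $e_r=D_r-1$. Let $\omega_r$ be the vector of the $n$ partial
derivatives of $g_r$, each homogenized to degree $e_r$. It is a section
of $\cO_{\P^n}(e_r)^n$. Let $\hW$ be the set of $x\in\overline V$ for
which there is a pair $(x,T)\in\cG_V$ such that
$\omega_0(x),\ldots,\omega_i(x)$ are linearly dependent on $T$. This set
is closed, and it agrees with $W(\g,V)$ on $\reg(V)$. We define
\[
B(\g,V)=\hW\setminus\reg(V).
\]
Both sets depend on the chosen degree bounds $\bD$.

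\textbf{Reduction to irreducible varieties.}
Let $V_1,\ldots,V_l$ be the components of $V$. Then $\reg(V)$ is the
disjoint union of the open sets $V_k\cap\reg(V)$, and $\cG_V$ is the
union of the $\cG_{V_k}$. Polar degrees are additive, and a sum of
inequalities is an equality exactly when each of them is. So it suffices
to prove the three theorems in the following setting, which is in force
until the end of Section~\ref{sec:extremal}:
\begin{quote}
$V$ is irreducible, and $\reg(V)$ is replaced by a fixed dense open
subset $U\subset\reg(V)$ in the definitions of $W=W(\g,V)$ and
$B=B(\g,V)$.
\end{quote}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Reordering the $g_r$ changes none of the statements, so we assume that
$D_i=D$. Then
\begin{equation}\label{eq:weight}
h_k(e_r,\ldots,e_i)\ \ge\ (D-1)^k\qquad(0\le r\le i,\ k\ge0).
\end{equation}
If $W=V$, the theorem follows by keeping only the term $j=d$ of
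$\Delta_s(V,\bD)$. From now on $W\ne V$. Hence $i<d$, and
$U^\circ=U\setminus W$ is dense in $V$.

For $x\in U^\circ$ and $0\le r\le i+1$, the space
\[
S_r(x)=N_xV+\Span(\nabla g_0(x),\ldots,\nabla g_{r-1}(x))\subset\C^n
\]
has dimension $n-d+r$. These spaces define a morphism from $U^\circ$ to a
flag variety. Take the closure of its graph over $\overline V$ and
resolve its singularities \cite{Hironaka}. We obtain a smooth projective
variety $\tV$, a morphism $\pi:\tV\to\overline V$ which is an isomorphism
over $U^\circ$, and subbundles
\[
S_0\subset S_1\subset\cdots\subset S_{i+1}\subset\cO_{\tV}^n
\]
extending the $S_r(x)$. We identify $U^\circ$ with its preimage. Put
$Q_r=\cO^n/S_r$, of rank $d-r$, and $L_r=S_{r+1}/S_r$. There are exact
sequences of bundles
\begin{equation}\label{eq:exact}
0\to L_r\to Q_r\to Q_{r+1}\to0\qquad(0\le r\le i).
\end{equation}

By density, the pullback of $\omega_r$ is a section of $S_{r+1}(e_rH)$.
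Its image in the line bundle $L_r(e_rH)$ has no zero on $U^\circ$. Let
$E_r$ be the divisor of zeros of this image. It is effective, and
\begin{equation}\label{eq:c1}
c_1(L_r)=E_r-e_rH .
\end{equation}
The sections $\omega_0,\ldots,\omega_i$ are triangular with respect to
the flag. So they are dependent modulo $S_0$ exactly on
$E_0\cup\cdots\cup E_i$. The map $p\mapsto(\pi(p),S_0(p)^\perp)$ sends
$\tV$ onto $\cG_V$, whence
\begin{equation}\label{eq:hW}
\hW=\pi(E_0)\cup\cdots\cup\pi(E_i).
\end{equation}

For an irreducible component $F$ of $E_r$, let $\ord_F(E_r)$ be its
coefficient in $E_r$. For $0\le j\le d-1$ and $0\le s\le d$, put
\[
\beta_{r,j}(F)=\int_Fc_{d-1-j}(Q_{r+1})\,H^j,\qquad
\gamma_s=\int_{\tV}c_{d-s}(Q_{i+1})\,H^s .
\]
These numbers are non-negative by ${\sf F}_3$. Moreover
$\beta_{r,j}(F)=0$ if $j>\dim\pi(F)$, and $\gamma_i=0$ because $Q_{i+1}$
has rank $d-i-1$.

\begin{proposition}\label{prop:identity}
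For $i\le s\le d$,
\[
\Delta_s(V,\bD)=\gamma_s+\sum_{r=0}^i\ \sum_{F\subset E_r}\ \sum_{j=s}^{d-1}
h_{j-s}(e_r,\ldots,e_i)\,\ord_F(E_r)\,\beta_{r,j}(F).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:exact}, \eqref{eq:c1} and the Whitney formula,
\[
c(Q_r)=(1-e_rH)\,c(Q_{r+1})+E_r\,c(Q_{r+1}).
\]
Let $P_r=\prod_{k=r}^i(1-e_kH)^{-1}=\sum_{t\ge0}h_t(e_r,\ldots,e_i)H^t$,
and let $P_{i+1}=1$. Multiplying by $P_r$ gives
\[
P_r\,c(Q_r)=P_{r+1}\,c(Q_{r+1})+P_r\,E_r\,c(Q_{r+1}).
\]
Summing over $r$, we get
\[
P_0\,c(Q_0)=c(Q_{i+1})+\sum_{r=0}^iP_r\,E_r\,c(Q_{r+1}).
\]
Multiply by $H^s$ and integrate over $\tV$. By Lemma~\ref{lem:chern}, the
left side becomes $\Delta_s(V,\bD)$.
\end{proof}

It remains to recognize the components of $W$ in this sum. This is the
purpose of the next statement, whose proof occupies
Section~\ref{sec:mult}.

\begin{proposition}\label{prop:mult}
Let $Z$ be an irreducible component of $W$, of dimension $j$. For generic
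linear forms, the length $m_Z$ in Definition~\ref{def:mult} is finite and
satisfies
\[
m_Z\deg Z=\sum_{r=0}^i\ \sum_{\substack{F\subset E_r\\ \pi(F)=\overline Z}}
\ord_F(E_r)\,\beta_{r,j}(F).
\]
\end{proposition}

All terms in Proposition~\ref{prop:identity} are non-negative. Keep only
those for which $\pi(F)=\overline Z$ and $j=\dim Z$ for some component
$Z$ of $W$. By \eqref{eq:weight} and Proposition~\ref{prop:mult}, their
sum is at least
\[
\sum_{\dim Z\ge s}(D-1)^{\dim Z-s}\,m_Z\deg Z .
\]
This proves the inequality of Theorem~\ref{thm:main}. The last assertion
is the case $s=i$, since every component has dimension at least $i$.
\qed

\section{Proof of Proposition~\ref{prop:mult}}\label{sec:mult}

We start from $j+1$ generic linear forms and replace the first $i+1$ of
them by $dg_0,\ldots,dg_i$, one at a time. Each replacement changes the
length by the order of a rational function on a one-dimensional local
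ring. That function turns out to be an equation of $E_r$.

Let $A$ and $\Omega$ be as in Section~\ref{ssec:crit}, and put
$c=d-j\ge1$. Since $Z$ is a component of $W$, every non-closed point of
$\operatorname{Spec}A$ lies in $U^\circ$. Choose generic linear forms
$a_0,\ldots,a_j$, and for $0\le r\le i+1$ set
\[
w_r=dg_0\wedge\cdots\wedge dg_{r-1}\wedge a_r\wedge\cdots\wedge a_j,
\qquad \mu_r=\len A/I(w_r).
\]
On $U^\circ$, the zero set of $w_r$ is the degeneracy locus of
$a_r,\ldots,a_j$ in $Q_r$. It has dimension at most $j$ by ${\sf F}_2$,
so it contains no non-closed point of $\operatorname{Spec}A$. Hence
$\mu_r$ is finite. We have $\mu_{i+1}=m_Z$. Also $\mu_0=0$, because
$j+1\le d$ generic linear forms are independent on $T_xV$ at a given
point $x\in Z\cap U$.

It is therefore enough to fix $r\le i$ and to prove that
\begin{equation}\label{eq:step}
(\mu_{r+1}-\mu_r)\deg Z=\sum_{\substack{F\subset E_r\\ \pi(F)=\overline Z}}
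\ord_F(E_r)\,\beta_{r,j}(F).
\end{equation}

\subsection{A one-dimensional local ring}

Let $\Gamma\subset\tV$ be the degeneracy locus of $a_r,\ldots,a_j$ in
$Q_{r+1}$. By ${\sf F}_2$, it is empty or reduced of pure dimension
$j+1$, its class is $c_{d-1-j}(Q_{r+1})$, and all its components meet
$U^\circ$. In particular, $\pi$ maps these components birationally onto
the components of $\pi(\Gamma)$.

Put $J=I(dg_r\wedge w_r)$ and $R=A/J$. Since
$dg_r\wedge w_r=\pm a_r\wedge w_{r+1}$, we have
\begin{equation}\label{eq:J}
J\subset I(w_r)\cap I(w_{r+1}).
\end{equation}

\begin{lemma}\label{lem:R}
If $\overline Z\not\subset\pi(\Gamma)$, then $R=0$. Otherwise $R$ is the
local ring along $Z$ of the reduced scheme $\pi(\Gamma)$.
\end{lemma}

\begin{proof}
If $c=1$, then $\Gamma=\tV$ and $J=0$. Let $c\ge2$. On $U^\circ$, the
forms $dg_0,\ldots,dg_r$ are locally part of a basis of the cotangent
bundle, so the zero scheme of $dg_r\wedge w_r$ there is $\Gamma$. Thus
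$\operatorname{Spec}R$ agrees with $\pi(\Gamma)$ away from the closed
point of $\operatorname{Spec}A$, and $\dim R\le1$.

The ideal $J$ is generated by the maximal minors of a $(j+2)\times d$
matrix. By ${\sf F}_1$, the ring $R$ is zero or Cohen--Macaulay of
dimension one. In the second case it is generically reduced and has no
embedded prime, so it is reduced. The lemma follows.
\end{proof}

\subsection{A local equation for $E_r$}

No component of $\Gamma$ lies in $E_r$, so $E_r\cdot[\Gamma]$ is a
well-defined cycle of dimension $j$.

\begin{lemma}\label{lem:jump}
The coefficient of $\overline Z$ in $\pi_*(E_r\cdot[\Gamma])$ is
$\mu_{r+1}-\mu_r$.
\end{lemma}

\begin{proof}
If $\overline Z\not\subset\pi(\Gamma)$, both numbers vanish, by
Lemma~\ref{lem:R} and \eqref{eq:J}. Suppose that
$\overline Z\subset\pi(\Gamma)$.

Let $\Sigma$ be the union of the degeneracy locus of $a_{r+1},\ldots,a_j$
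in $Q_{r+1}$ and that of $a_r,\ldots,a_j$ in $Q_r$. Each of these is
empty or has codimension $c$. Since $\pi^{-1}(\overline Z)$ has dimension
at most $d-1$, ${\sf F}_2$ shows that it meets $\Sigma$ in dimension at
most $j-1$. So $U'=U\setminus\pi(\Sigma)$ contains the generic point of
$Z$. Put $\Gamma'=\Gamma\cap\pi^{-1}(U')$.

On $\Gamma'$, the sections $a_{r+1},\ldots,a_j$ of $Q_{r+1}$ are
independent, and $a_r$ lies in their span. Hence there are regular
functions $\alpha_k$ on $\Gamma'$ such that
$b=a_r+\sum_{k>r}\alpha_ka_k$ vanishes in $Q_{r+1}$. The image of $b$ in
$Q_r$ lies in $L_r$. It vanishes nowhere, since $a_r,\ldots,a_j$ are
independent in $Q_r$. Therefore
\[
\nabla g_r=\phi\,b\quad\text{in }Q_r|_{\Gamma'}
\]
for a regular function $\phi$, which is an equation of $E_r$ on
$\Gamma'$.

On $\Gamma'\cap U^\circ$, the bundle $Q_r$ is the cotangent bundle of $V$
modulo $dg_0,\ldots,dg_{r-1}$. So $w_{r+1}=\phi\,w_r$ there. By
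Lemma~\ref{lem:R}, $\phi$ defines a unit of the total ring of fractions
of $R$. Write it as $u/v$ with non-zero-divisors $u,v\in R$. Then
\[
v\,I(w_{r+1})R=u\,I(w_r)R .
\]
For an ideal $I\subset R$ of finite colength and a non-zero-divisor $u$,
we have $\len R/uI=\len R/uR+\len R/I$. Together with \eqref{eq:J}, this
gives
\[
\mu_{r+1}-\mu_r=\len R/uR-\len R/vR .
\]
Since $R$ is reduced, the right side is the sum of the orders of $\phi$
along $Z$ on the components of $\pi(\Gamma)$ containing $Z$
\cite[Lemma~1.7.2]{Fulton}. The divisor of a rational function commutes
with proper birational push-forward \cite[Prop.~1.4]{Fulton}. So this sum
is the coefficient of $\overline Z$ in $\pi_*(E_r\cdot[\Gamma])$.
\end{proof}

\subsection{Summation over the divisors}

Expand $E_r\cdot[\Gamma]=\sum_F\ord_F(E_r)\,F\cdot[\Gamma]$. The variety
$\overline Z$ is a component of $\hW$, and each $\pi(F)$ is an
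irreducible subset of $\hW$ by \eqref{eq:hW}. If $\pi(F)\ne\overline Z$,
then $\pi(F)$ does not contain $\overline Z$, and $F$ contributes nothing
to the coefficient in Lemma~\ref{lem:jump}. If $\pi(F)=\overline Z$, the
$j$-dimensional cycle $\pi_*(F\cdot[\Gamma])$ is a multiple of
$[\overline Z]$, and its degree is
\[
\int_{\tV}F\cdot c_{d-1-j}(Q_{r+1})\,H^j=\beta_{r,j}(F).
\]
This proves \eqref{eq:step}, and with it Proposition~\ref{prop:mult}.
\qed

\section{Polar degrees of the critical locus}\label{sec:polar}

We now prove Theorem~\ref{thm:polar}. If $g$ is constant on $V$, the
critical locus is $V$ and equality holds. Otherwise, apply the
construction of Section~\ref{sec:main} to the single polynomial $g$.
Write $E=E_0$ and $\beta_j=\beta_{0,j}$.

The following lemma uses that $\omega_0$ is a gradient. Its geometric
content is the classical fact that limits of relative conormal spaces are
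again conormal; see \cite{Ginsburg,Massey04}. We include a direct proof.

\begin{lemma}\label{lem:conormal}
Let $Z$ be a component of $W(g,V)$, and let $F$ be a component of $E$
with $\pi(F)=\overline Z$. There is an integer $k_F\ge0$ such that
$\beta_j(F)=k_F\,\delta_{j+1}(Z)$ for all $0\le j\le d-1$.
\end{lemma}

\begin{proof}
The differential of $g$ vanishes on the generic tangent space of $Z$, so
$g$ is constant on $Z$. We may assume that this constant is zero. Near a
generic point $p$ of $F$, there are analytic coordinates
$(t,u_1,\ldots,u_{d-1})$ on $\tV$ in which $F=\{t=0\}$ and
$g\circ\pi=t^N$, with $N\ge1$.

At a nearby point $q\in U^\circ$, the vectors
$d\pi(\partial/\partial u_k)$ are tangent to $V$ and are annihilated by
$dg$. So they are annihilated by $S_1(q)$. By continuity the same holds
at $p$. At $p$ these vectors span $d\pi(T_pF)$, which equals
$T_{\pi(p)}Z$ by generic smoothness. Hence $S_1(p)\subset N_{\pi(p)}Z$.

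It follows that $\psi$ maps $\P(S_1|_F)$ into $\cN_Z$. Both varieties are
irreducible of dimension $n-1$. Thus $\psi_*[\P(S_1|_F)]=k_F[\cN_Z]$ for
some $k_F\ge0$. We conclude by ${\sf F}_3$ and by Lemma~\ref{lem:chern}
applied to $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polar}]
Take $j=\dim Z$ in Lemma~\ref{lem:conormal}. Then
$\delta_{j+1}(Z)=\deg Z$, and Proposition~\ref{prop:mult} gives
\[
\sum_{\pi(F)=\overline Z}\ord_F(E)\,k_F=m_Z .
\]
In Proposition~\ref{prop:identity} for the single polynomial $g$, keep
$\gamma_s$ and all the terms of the divisors that map onto a component of
$W(g,V)$. For $0\le s\le d$ we obtain
\begin{equation}\label{eq:polar}
\gamma_s+\sum_{Z\subset W(g,V)}m_Z\,\Delta_s(Z,D)\ \le\ \Delta_s(V,D).
\end{equation}

Take $s=i$, and let $a$ consist of $i$ generic linear forms. On
$U^\circ=U\setminus W(g,V)$, the critical scheme of $(g,a)$ is the
degeneracy locus of $a$ in $Q_1$. By ${\sf F}_2$, the components of
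$W((g,a),V)$ that meet $U^\circ$ have dimension $i$ and multiplicity one,
and their degrees add up to $\gamma_i$. For $i=0$ there are none, and
$\gamma_0=0$.

Any other component lies in $W(g,V)$. Since
$W(g,V)\subset W((g,a),V)$, it is a component of $W(g,V)$. As $a$ is
generic, Definition~\ref{def:mult} gives it the same multiplicity for $g$
as for $(g,a)$. The theorem now follows from \eqref{eq:polar}.
\end{proof}

\begin{example}\label{ex:special}
Let $V=\C^4$, $g=(X_1^2+X_2^2-1)X_3$ and $a=(X_1,X_2)$, so that $D=3$ and
$i=2$. The critical locus is the cylinder $Z=\{X_1^2+X_2^2=1\}$, with
$m_Z=1$ and $\delta_3(Z)=\delta_4(Z)=2$. Here $\Delta_2(V,3)=4$, and
Theorem~\ref{thm:main} is an equality. But $\Delta_2(Z,3)=6$, so
Theorem~\ref{thm:polar} does not extend to all $a$.
\end{example}

\section{Maps which reach the bound}\label{sec:extremal}

We return to a general $\g$, with the notation of Section~\ref{sec:main}.
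The next lemma shows that every component of $\hW$ is detected by the
numbers $\beta_{r,j}$, even if it lies at infinity or in the singular
locus.

\begin{lemma}\label{lem:positive}
Assume that $W\ne V$. Let $Y$ be an irreducible component of $\pi(E_r)$,
of dimension $j$. Then $E_r$ has a component $F$ with $\pi(F)=Y$ and
$\beta_{r,j}(F)\ge\deg Y$.
\end{lemma}

\begin{proof}
Choose a standard affine chart $\A\subset\P^n$ that meets $Y$, and view
$\omega_r$ as a map $\A\to\C^n$. The affine bundle
\[
M=\{(p,y)\in\pi^{-1}(\A)\times\C^n\mid y\in\omega_r(\pi(p))+S_r(p)\}
\]
is irreducible of dimension $n+r$. For $p\in\pi^{-1}(\A)$, it contains
$(p,0)$ exactly when $p\in E_r$. Let
$\widetilde M\subset M\times\P^{n-1}$ be the closure of the set of points
$(p,y,[y])$ with $y\ne0$. It maps onto $M$. At each of its points
$(p,y,\eta)$, the vector $y$ lies on the line $\eta$, and
$\eta\subset S_{r+1}(p)$.

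Let $M'$ be the image of $\widetilde M$ in
$\A\times\C^n\times\P^{n-1}$. Since $\pi$ is proper and birational, $M'$
is closed and irreducible of dimension $n+r$. Because $y$ lies on $\eta$,
the proper subset $M'_0=M'\cap\{y=0\}$ is locally defined by one
equation. So all its components have dimension $n+r-1$. Moreover $M'_0$
projects onto $\pi(E_r)\cap\A$. Hence one of its components has a closure
$C\subset\P^n\times\P^{n-1}$ that projects onto $Y$.

By construction, $C\subset\psi(\P(S_{r+1}|_F))$ for some component $F$ of
$E_r$. The variety $\P(S_{r+1}|_F)$ is irreducible of dimension $n+r-1$.
So its image is $C$, we have $\pi(F)=Y$, and
$\psi_*[\P(S_{r+1}|_F)]$ is a positive multiple of $[C]$. By
${\sf F}_3$,
\[
\beta_{r,j}(F)\ \ge\ \int_CH^j\xi^{n+r-1-j}.
\]
The right side is $\deg Y$ times the degree of a generic fiber of
$C\to Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
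If $i=d$, then $W=V$ and all assertions are clear. If $i<d$ and $W=V$,
both conditions fail. Indeed the sum is zero while $\Delta_i(V,\bD)>0$,
and $B$ contains the part at infinity of $\overline V$. So, for the
equivalence, assume that $W\neq V$.

Consider Proposition~\ref{prop:identity} with $s=i$, where $\gamma_i=0$.
Call a term \emph{proper} if $j=i$ and $\pi(F)$ is the closure of an
$i$-dimensional component of $W$. By Proposition~\ref{prop:mult}, the
proper terms add up to $\sum_{\dim Z=i}m_Z\deg Z$. So the equality of the
theorem holds if and only if all other terms vanish.

Suppose that $\dim B<i$. The part at infinity of $\hW$ lies in $B$, so
$\dim\hW\le i$. A nonzero term must then have $j=\dim\pi(F)=i$. In that
case $\pi(F)$ is a component of $\hW$ not contained in $B$, so the term
is proper.

Conversely, suppose that only proper terms are nonzero. Let $Y$ be a
component of $\hW$ of dimension at least $i$. By \eqref{eq:hW}, it is a
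component of some $\pi(E_r)$. Since $D\ge2$, Lemma~\ref{lem:positive} and
\eqref{eq:weight} provide a nonzero term with $\pi(F)=Y$. So $Y$ has
dimension $i$ and meets $U$. Then $\dim(Y\setminus U)<i$ for every such
$Y$, and hence $\dim B<i$.

It remains to treat generic maps, for $i<d$. Fix $(x,T)\in\cG_V$. The
linear map
\begin{equation}\label{eq:eval}
\g\mapsto(\omega_0(x)|_T,\ldots,\omega_i(x)|_T)\in(T^*)^{i+1}
\end{equation}
is surjective. To see this, take $g_r=(b_0+b\cdot X)^{D_r}$. For generic
$(b_0,b)$, the vector $\omega_r(x)$ is a nonzero multiple of $b$. Thus
dependence at $(x,T)$ is a condition of codimension $d-i$ on $\g$. The
pairs $(x,T)$ with $x\notin U$ form a set of dimension at most $d-1$. So
$\dim B\le i-1$ for generic $\g$, and then all components of $W$ have
dimension $i$.

Over $U$, \eqref{eq:eval} is a surjection of vector bundles, hence a
smooth morphism. The scheme of critical pairs $(\g,x)$ is the preimage of
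the bundle of generic determinantal varieties, so it is reduced. In
characteristic zero its fiber over a generic $\g$ is reduced too. Thus
all $m_Z$ equal one, and $\deg W=\Delta_i(V,\bD)$.
\end{proof}

\begin{proposition}\label{prop:weight}
Fix $\bD$ with $D\ge2$, an integer $t\ge1$ and a real number $\tau$.
Suppose that
$\tau\sum_{\dim Z=i+t}\deg Z\le\Delta_i(\C^n,\bD)$ for all $n>i+t$ and
all $\g$ with degrees bounded by $\bD$, where $Z$ runs over the
components of $W(\g,\C^n)$. Then $\tau\le(D-1)^t$. If
$\bD=(D,1,\ldots,1)$, a single value of $n>i+t$ suffices for this
conclusion.
\end{proposition}

\begin{proof}
Write $h_k$ for $h_k(e_0,\ldots,e_i)$. The only nonzero polar degree of
$\C^n$ is $\delta_{n+1}=1$, so $\Delta_i(\C^n,\bD)=h_{n-i}$. Let $\g$ be
generic among the maps that depend only on $X_1,\ldots,X_{n-t}$. By
Theorems~\ref{thm:main} and~\ref{thm:extremal} applied to $\C^{n-t}$, its
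critical locus is a cylinder of pure dimension $i+t$ and degree
$h_{n-t-i}$. Hence $\tau\le h_{n-i}/h_{n-t-i}$.

This ratio equals $(D-1)^t$ when $\bD=(D,1,\ldots,1)$. In general, let
$\nu$ be the number of indices with $D_r=D$. Expanding
$\prod_r(1-e_rz)^{-1}$ in partial fractions gives
$h_k\sim\kappa\,k^{\nu-1}(D-1)^k$ with $\kappa>0$. So the ratio tends to
$(D-1)^t$ as $n\to\infty$.
\end{proof}

\section{Applications}\label{sec:appl}

In this section $V$ is again any equidimensional algebraic set.

\textbf{Iterated critical loci.}
In lexicographic optimization, a second objective is optimized over the
optimal set of the first, and so on. The corresponding critical loci obey
the bound for a single objective, whatever the number of levels.

\begin{corollary}\label{cor:iterate}
Let $D\ge2$ and let $q_1,q_2,\ldots$ be any polynomials of degree at most
$D$. Let $\mathcal Z_0$ be the set of components of $V$. For $k\ge1$, let
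$\mathcal Z_k$ be the set of all components of the loci $W(q_k,Z)$ with
$Z\in\mathcal Z_{k-1}$. Then, for every $k$,
\[
\sum_{Z\in\mathcal Z_k}\deg Z\ \le\ \sum_{Z\in\mathcal Z_k}\Delta_0(Z,D)
\ \le\ \Delta_0(V,D).
\]
\end{corollary}

\begin{proof}
We have $\Delta_0(Z,D)\ge(D-1)^{\dim Z}\deg Z\ge\deg Z$. The second
inequality follows from Theorem~\ref{thm:polar} with $i=0$, by induction
on $k$.
\end{proof}

\textbf{Bounds in terms of the equations.}
The number found by Nie and Ranestad \cite{NR} bounds the isolated
critical points of any system \cite{HSSV}. It also bounds the total
degree of all components.

\begin{corollary}
Let $p\le n$, and let $g,f_1,\ldots,f_p$ be any polynomials with degrees
bounded by positive integers $D_0,D_1,\ldots,D_p$, not all equal to one.
The degrees of the irreducible components of
\[
\{x\in\C^n\mid f_1(x)=\cdots=f_p(x)=0,\ \rank\jac_x(g,\f)\le p\}
\]
add up to at most $D_1\cdots D_p\,h_{n-p}(D_0-1,\ldots,D_p-1)$.
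\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $W((g,\f),\C^n)$ has degree at most
$h_{n-p}(D_0-1,\ldots,D_p-1)$. Intersect it with the zero sets of
$f_1,\ldots,f_p$, and apply the B\'ezout inequality
$\deg(Y\cap Y')\le\deg Y\cdot\deg Y'$ for affine algebraic sets
\cite{Heintz}.
\end{proof}

\textbf{Polar degrees of arbitrary sections.}
Theorem~\ref{thm:polar} also controls polar degrees when equations are
added to $V$, with no transversality assumption and no dependence on the
number of equations.

\begin{corollary}
Let $k\ge1$ and let $f_1,\ldots,f_p$ be any polynomials of degree at most
$k$. Then
\[
\sum_Z\Delta_0(Z,2k)\le\Delta_0(V,2k),
\]
where $Z$ runs over the components of $V\cap\{\f=0\}$ that meet
$\reg(V)$. For $V=\C^n$ the right side is $(2k-1)^n$.
\end{corollary}

\begin{proof}
Let $g$ be a generic linear combination of $f_1^2,\ldots,f_p^2$. Every
point of $\reg(V)\cap\{\f=0\}$ is critical for $g$. By Bertini's theorem,
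$g$ has no other critical point in $\reg(V)\cap\{g=0\}$. Now $g$ is
constant on each component of $W(g,V)$. So a component of $W(g,V)$
containing $Z$ lies in $V\cap\{\f=0\}$, and therefore equals $Z$. Apply
Theorem~\ref{thm:polar} with $i=0$ and $D=2k$.
\end{proof}

\end{document}
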